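\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,enumerate,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\RB{\mathbb R}\def\EB{\mathbb E}\def\PB{\mathbb P}
\def\RM{\mathcal R}\def\EM{\mathcal E}\def\1{\mathbf 1}\def\eps{\varepsilon}

\begin{document}
\title{Statistical Inference for Stochastic Gradient Descent:\\ Beyond Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet, Glynn and Yang recently constructed confidence regions for stochastic gradient descent (SGD) with infinite-variance gradients. Their guarantee rests on a stable limit theorem, and hence on multivariate regular variation of the noise. We remove this assumption. We first show that without it their coverage can be close to zero on a set of sample sizes of positive logarithmic density. We then calibrate the same self-normalized statistic on trajectories of many random lengths, using $o(n)$ additional gradient queries. The resulting region is asymptotically exact under their assumptions. For every noise distribution with a moment of some unknown order $p>1$, it is valid outside a set of sample sizes that is as sparse as desired on a doubly logarithmic scale, and its radius adapts to $p$. Under a one-sided tail condition that implies no limit distribution, the exceptional set is equally sparse on the logarithmic scale and the critical value stays bounded. Under the same condition, one variant is valid at all large sample sizes, and another has exactly nominal coverage on logarithmic average. Lower bounds show that methods of comparable radius cannot avoid either kind of exceptional set.
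\end{abstract}

\noindent\textbf{Keywords:} heavy tails; self-normalization; stochastic gradient descent; subsampling

\section{Introduction}
Suppose that a parameter $\theta^*\in\RB^d$ minimizes a population loss $\ell$, and that $\ell$ can be accessed only through unbiased stochastic gradients $g(\theta,\xi)$. Stochastic gradient descent (SGD) with Polyak--Ruppert averaging \citep{PJ} computes
\begin{align}\label{eq:sgd}
\theta_k=\theta_{k-1}-\eta_kg(\theta_{k-1},\xi_k),\qquad \eta_k=ck^{-\rho},\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .
\end{align}
Our goal is a small region around $\bar\theta_n$ that contains $\theta^*$ with a prescribed probability $1-\delta$.

When the gradients have infinite variance, both the rate and the distribution of $\bar\theta_n-\theta^*$ are unknown. \citet{BGY} eliminate the rate by self-normalization and estimate the distribution from auxiliary trajectories of length $\lfloor n^r\rfloor$. Their main result is that the coverage tends to $1-\delta$ if the noise is multivariate regularly varying with index $\alpha\in(1,2)$. This assumption requires the tail index and the directions of large gradients to settle down as the gradients grow, which no finite sample can confirm. Dropping it raises two difficulties:
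\begin{enumerate}[(a)]
\item The self-normalized statistic need not converge in distribution, so its quantile at a given shorter length may say little about its quantile at length $n$.
\item Gradients too rare to have been observed may dominate the error, so the statistic need not even be bounded in probability.
\end{enumerate}

In this work, we show that inference remains possible if the calibration uses all scales below $n$. Our contributions are as follows.
\begin{enumerate}[(a)]
\item We construct a single region with three guarantees (Theorem~\ref{thm:main}). Let $\EM$ be the set of sample sizes at which its coverage falls short of $1-\delta$ by more than a fixed amount. If the noise has a moment of order $p>1$, then $\sum_{n\in\EM,n\le N}1/(n\log n)$ grows as slowly as the user chooses. Under a one-sided tail condition, the same holds for $\sum_{n\in\EM,n\le N}1/n$. Under the assumptions of \citet{BGY}, the coverage tends to $1-\delta$ and the critical value has the same limit as theirs. Their own region has neither of the first two properties (Proposition~\ref{prop:fail}).
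\item Under the one-sided condition, we give two further calibrations with bounded critical values. The first has no exceptional set, at the price of being conservative (Theorem~\ref{thm:every}). The second has coverage exactly $1-\delta$ on logarithmic average (Theorem~\ref{thm:track}).
\item We prove that, for any method with comparable radius, each of the two sums above diverges for some noise distribution in the corresponding class (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related literature}
The closest work is \citet{BGY}, from which we take the statistic and the use of restarted trajectories. \citet{BGYseq} extend that approach to sequential stopping, assuming a functional limit theorem. Stable limits for SGD were obtained by \citet{Wang}, \citet{BMY} and \citet{GKS}, and exact tail asymptotics by \citet{Li}. All these distributional results use regular variation. The last two papers already work with moment-Lipschitz gradients, and \citet{Li} use one-point monotonicity, so we claim no novelty for these features of our setup.

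For sample means, self-normalized limits go back to \citet{Logan}, and \citet{RW} calibrated them by subsampling. \citet{Griffin} characterized tightness of self-normalized sums. \citet{HL} showed that resampling the Studentized mean can be consistent outside every domain of attraction, under other conditions on the tails. Our classes are too large for a consistency result of that kind, by Theorem~\ref{thm:lower}. Finite-sample limits on adaptive intervals for a heavy-tailed mean are studied by \citet{HMN}.

Several of our devices have precedents. \citet{BS} compare many resample sizes in order to select one, and \citet{AG} repair subsampling by taking a maximum of critical values. The recursion behind Theorem~\ref{thm:track} is the quantile tracking method of online conformal prediction \citep{GC,ABB}, which we run across scales. The lower bounds iterate the rare-event perturbation of \citet{BaS}.

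\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $\lesssim$ for inequality up to a constant factor. The $a$-quantile of $Z$ is $Q_a(Z)=\inf\{x:\PB(Z\le x)\ge a\}$, and empirical quantiles follow the same convention. For a set $A$ of integers at least $3$, let
\[
\mu(A)=\sum_{n\in A}\frac1n,\qquad \nu(A)=\sum_{n\in A}\frac1{n\log n}.
\]
Intervals inside $\mu$ and $\nu$ are sets of integers. Thus $\mu([3,N])\sim\log N$ and $\nu([3,N])\sim\log\log N$. The lower logarithmic density of $A$ is $\liminf_N\mu(A\cap[3,N])/\log N$.

\section{Problem setup}\label{sec:setup}
This section states our assumptions, records what they imply for the iterates, and shows why a new calibration is needed. All proofs are in the Supplementary Material.

\subsection{Background and assumptions}
In \eqref{eq:sgd}, the $\xi_k$ are i.i.d., $\EB g(\theta,\xi)=\nabla\ell(\theta)$, $\theta_0$ is deterministic, $c>0$ and $\rho\in(0,1)$. Fix $\delta\in(0,1)$. Let $X=g(\theta^*,\xi)$ and $R=\|X\|$, and define $X_k,R_k$ in the same way from $\xi_k$. Then $\EB X=0$, and we assume $\PB(X\ne0)>0$. Set
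\[
U(x)=\EB(R\wedge x)^2,\qquad a_n=\inf\{x\ge1:nU(x)\le x^2\}.
\]

\begin{asmp}\label{a:opt}
There are $c_\ell,C_{\rm Lip}>0$ such that, for all $\theta$,
\[
\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ge c_\ell\|\theta-\theta^*\|^2,\qquad
\EB\|g(\theta,\xi)-X\|^2\le C_{\rm Lip}^2\|\theta-\theta^*\|^2 .
\]
\end{asmp}

We consider two conditions on the noise. The second implies the first for every $p\in(1,\beta)$.

\begin{asmp}\label{a:mom}
$\EB R^p<\infty$ for some $p\in(1,2]$.
\end{asmp}

\begin{asmp}\label{a:dom}
There are $\beta\in(1,2]$ and $C_0$ such that $U(\lambda x)\le C_0\lambda^{2-\beta}U(x)$ for all $\lambda,x\ge1$.
\end{asmp}

Assumption~\ref{a:dom} does not restrict the direction of $X$. It holds if $\EB R^2<\infty$. By Karamata's theorem and Potter's bounds \citep{BGT}, it holds for every $\beta\in(1,\alpha)$ if $R$ is regularly varying with index $\alpha\in(1,2)$. Since $U(x)=2\int_0^xt\,\PB(R>t)\,dt$, it also holds whenever
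\begin{align}\label{eq:onesided}
\PB(R>\lambda x)\lesssim\lambda^{-\beta}\PB(R>x),\qquad\lambda,x\ge1,
\end{align}
for some $\beta\in(1,2)$. The local tail index may therefore oscillate forever. For scalar noise bounded on one side, Assumption~\ref{a:dom} is necessary for the self-normalized sum to be tight (Lemma~\ref{l:nec}).

\begin{asmp}\label{a:smooth}
There are a matrix $H$ and constants $q\in(1,2]$, $s\in[q,2]$ and $C_H\ge0$ such that
\begin{align}\label{eq:taylor}
\|\nabla\ell(\theta)-H(\theta-\theta^*)\|\le C_H\|\theta-\theta^*\|^q\quad\text{for all }\theta,
\end{align}
and $C_H\tau_n(a_n)\to0$, where $\tau_n(b)=b^{-1}n^{1-\rho q(1-1/s)}\{\EB(R\wedge b)^s\}^{q/s}$.
\end{asmp}

The last requirement is a condition on the learning rate. Given Assumption~\ref{a:dom} and \eqref{eq:taylor}, it holds in each of the following cases:
\begin{enumerate}[(a)]
\item The loss is quadratic, as in linear regression, so that $C_H=0$.
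\item $q=2$ and $\rho>1/\beta$. Take $s=2$ and use $a_n\lesssim n^{1/\beta}$, which follows from \eqref{eq:an} below.
\item $\EB R^2<\infty$ and $\rho>1/q$. Take $s=2$ and use $a_n\asymp\sqrt n$.
\item $R$ is regularly varying with index $\alpha\in(q,2)$ and $\rho>1/q$. Take $s<\alpha$ close to $\alpha$ and use $a_n=n^{1/\alpha+o(1)}$.
\end{enumerate}
None of our procedures uses the constants in these assumptions.

\subsection{Approximation theory for SGD iterates}
Define
\[
S_n=\sum_{k=1}^nX_k,\qquad W_n^2=\sum_{k=1}^nR_k^2,\qquad V_n^2=\sum_{k=1}^n\|g(\theta_{k-1},\xi_k)\|^2,\qquad\sigma_n=\frac{1\vee V_n}{n}.
\]
The following bounds take the place of a joint limit theorem.

\begin{thm}\label{thm:approx}
Suppose Assumption~\ref{a:opt} holds.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{a:mom},
\begin{align}\label{eq:P}
\|\bar\theta_n-\theta^*\|+\sigma_n=O_p(n^{-\gamma})
\end{align}
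with $\gamma=\rho(1-1/p)$. If also \eqref{eq:taylor} holds with $q=2$, and $\rho\ge1/p$, one may take $\gamma=1-1/p$.
\item Under Assumptions~\ref{a:dom} and~\ref{a:smooth}, $n(\bar\theta_n-\theta^*)=-H^{-1}S_n+o_p(a_n)$ and $V_n=W_n+o_p(a_n)$. Moreover, with $w_n=a_n/n$, there is $\gamma>0$ such that, for $\lambda\ge1$ and $m\le n$,
\begin{align}\label{eq:S}
\|\bar\theta_n-\theta^*\|+\sigma_n=O_p(w_n),\qquad
\PB\Big(\sigma_n<\frac{w_n}\lambda\Big)\lesssim\lambda^{-\gamma},\qquad
\frac{w_n}{w_m}\lesssim\Big(\frac mn\Big)^\gamma .
\end{align}
\end{enumerate}
\end{thm}

\subsection{The inference challenge}
Fix a seminorm $\varphi$ on $\RB^d$, such as a norm or the absolute value of one coordinate, and let
\[
\Delta_n=\varphi(\bar\theta_n-\theta^*),\qquad T_n=\Delta_n/\sigma_n .
\]
On the event $V_n\ge1$, whose probability tends to one in Theorem~\ref{thm:approx}(b), $T_n$ is the statistic of \citet{BGY}. Their calibration relies on the following property, which we impose only where stated.

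\begin{asmp}\label{a:limit}
$T_n$ converges in distribution, and the limiting distribution function $F$ is continuous at $\kappa_-=\inf\{x:F(x)\ge1-\delta\}$ and at $\kappa_+=\inf\{x:F(x)>1-\delta\}$.
\end{asmp}

The coverage theorem of \citet[Theorem~5]{BGY} assumes a strongly convex loss, uniformly Lipschitz stochastic gradients, multivariate regular variation and case (d) above, along with a further condition on the Hessians. These imply our Assumptions~\ref{a:opt}--\ref{a:smooth}. Their Theorem~4 shows that $T_n$ then converges in distribution, and they assume that $F$ is continuous and strictly increasing at its $(1-\delta)$-quantile. Their setting is therefore contained in Assumptions~\ref{a:opt}--\ref{a:limit}, with $\kappa_-=\kappa_+$.

Their region, which we denote by $\RM_n^{\rm sub}$, uses $\lfloor n/t_n\rfloor$ independent trajectories of length $t_n=\lfloor n^r\rfloor$. Its critical value is the empirical $(1-\delta)$-quantile of their statistics, recentered at $\bar\theta_n$. This can fail already in the \emph{location model}
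\begin{align}\label{eq:loc}
d=1,\qquad g(\theta,\xi)=\theta-\xi,\qquad\theta^*=\EB\xi,\qquad\varphi=|\cdot|,
\end{align}
which satisfies Assumptions~\ref{a:opt} and~\ref{a:smooth} with $H=1$ and $C_H=0$.

\begin{prop}\label{prop:fail}
For any $r,\eps\in(0,1)$, there is a location model satisfying Assumption~\ref{a:dom}, with $|\xi|$ exactly Pareto, in which $\PB(\theta^*\in\RM_n^{\rm sub})\le\eps$ on a set of $n$ of lower logarithmic density at least $r/(1+r)$.
\end{prop}

Under Assumption~\ref{a:dom}, a diverging critical value would restore validity. It would also enlarge the order of the radius and drive the coverage to one, even for Gaussian noise. We seek a calibration that avoids both costs.

\section{Multiscale self-normalized inference}\label{sec:inf}
The quantiles of a tight sequence need not converge, but they are bounded. A bounded sequence can seldom exceed all of its earlier values by a fixed margin. In this section, we turn this observation into a confidence region, give two variants, and discuss sharpness.

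\subsection{Multiscale calibration}
Choose nondecreasing integers $B_n\ge3$ with $B_n\to\infty$ and $B_n=n^{o(1)}$, and put $h_n=\log B_n$. The growth of $B_n$ may be arbitrarily slow. Algorithm~\ref{alg} estimates quantiles at many lengths and takes the largest. The lengths are random, so that no continuity of the law of $T_m$ in $m$ is needed. If the largest quantile exceeds $h_n$, self-normalization is suspect, and the algorithm also extrapolates the slowest observed polynomial rate.

\begin{algorithm}[ht]
\caption{Multiscale confidence region for SGD}\label{alg}
\begin{algorithmic}[1]
\Require $n$, $\delta$, $\varphi$, $B=B_n$, and a shortest length $L$, by default $L=B_n$.
\State Run \eqref{eq:sgd} to obtain $(\bar\theta_n,\sigma_n)$. Set $J=\lfloor(n/L)^{1/3}\rfloor$. If $J\le B$, output $\RB^d$.
\For{$j=B,\ldots,J-1$}
\State Draw an independent $\omega_j\sim{\rm Uniform}(0,1)$ and set $M_j=\lceil n/(j+\omega_j)^3\rceil$.
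\State Run $j$ trajectories of length $M_j$ from $\theta_0$, with outputs $(\bar\theta^{(j,i)},\sigma^{(j,i)})$, $i\le j$.
\State Let $\widehat v_{n,j}$ be the empirical $(1-\delta)$-quantile of $\varphi(\bar\theta^{(j,i)}-\bar\theta_n)$, $i\le j$.
\State Let $\widehat\kappa_{n,j}$ be the empirical $(1-\delta)$-quantile of $\varphi(\bar\theta^{(j,i)}-\bar\theta_n)/\sigma^{(j,i)}$, $i\le j$.
\EndFor
\State Set $\displaystyle\widehat\kappa_n=\frac1{h_n}+\max_j\widehat\kappa_{n,j}$ and $\displaystyle\widehat e_n=\frac1{h_n}+\max_j\frac{\log(\widehat v_{n,j}+2/M_j)}{\log M_j}$.
\State Set $\widehat r_n=\widehat\kappa_n\sigma_n$ if $\widehat\kappa_n\le h_n$, and $\widehat r_n=(h_n\sigma_n)\vee n^{\widehat e_n}$ otherwise.
\State \textbf{Output:} $\widehat\RM_n=\{\theta:\varphi(\bar\theta_n-\theta)\le\widehat r_n\}$.
\end{algorithmic}
\end{algorithm}

The auxiliary trajectories take $\sum_jjM_j\le n/(B_n-1)+n^{2/3}=o(n)$ gradient queries. They must use disjoint samples, but these may be pieces of the sample used by the main trajectory. For $\eps>0$, define the exceptional set
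\[
\EM_\eps=\{n\ge3:\PB(\theta^*\in\widehat\RM_n)<1-\delta-\eps\}.
\]

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{a:opt} holds, and let $\eps>0$.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{a:mom},
\[
\nu(\EM_\eps\cap[3,N])\le C(\log B_N)^2\quad\text{for all }N\ge3,
\]
and $\widehat r_n\le n^{-\gamma+o_p(1)}$ with $\gamma$ as in Theorem~\ref{thm:approx}(a).
\item Under Assumptions~\ref{a:dom} and~\ref{a:smooth},
\[
\mu(\EM_\eps\cap[3,N])\le C(\log B_N)^2\quad\text{for all }N\ge3 .
\]
Moreover, $\widehat r_n=\widehat\kappa_n\sigma_n$ with probability tending to one, and $\widehat\kappa_n\le\bar\kappa+o_p(1)$, where
\[
\bar\kappa=\inf\{x:\liminf_m\PB(T_m\le x)>1-\delta\}<\infty .
\]
\item Under Assumptions~\ref{a:dom}, \ref{a:smooth} and~\ref{a:limit}, $\kappa_--o_p(1)\le\widehat\kappa_n\le\kappa_++o_p(1)$ and
\[
\PB(\theta^*\in\widehat\RM_n)\to1-\delta .
\]
\end{enumerate}
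The constant $C$ depends only on $\eps$, $\delta$, $\varphi$, $(B_n)$, $c$, $\rho$, $\|\theta_0-\theta^*\|$, $U(1)$ and the constants in the assumptions, including $\EB R^p$ in (a) and $\sup_nC_H\tau_n(a_n)$ in (b).
\end{thm}

Part (c) recovers the coverage conclusion of \citet{BGY} with the same limiting critical value, so parts (a) and (b) come at no asymptotic cost in their setting. In part (b), $\bar\kappa$ is the best constant critical value available to an oracle who knows the noise distribution and wants coverage above $1-\delta$ at all large $n$. In part (a), the exponent $1-1/p$ is the minimax exponent for estimating a mean under a $p$th moment bound \citep{DLLO}.

\subsection{Coverage at all sample sizes and exact average coverage}
The exceptional set in Theorem~\ref{thm:main}(b) disappears if the shortest lengths are never discarded.

\begin{thm}\label{thm:every}
Compute the $\widehat\kappa_{n,j}$ in Algorithm~\ref{alg} with $L=1$, and set $\kappa_n^\sharp=1+\max_j\widehat\kappa_{n,j}$. Under Assumptions~\ref{a:opt}, \ref{a:dom} and~\ref{a:smooth},
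\[
\kappa_n^\sharp=O_p(1),\qquad\liminf_{n\to\infty}\PB\big(\varphi(\bar\theta_n-\theta^*)\le\kappa_n^\sharp\sigma_n\big)\ge1-\delta .
\]
\end{thm}

Without Assumption~\ref{a:limit}, the preceding results bound the coverage only from below. A two-sided statement is obtained by tracking the quantile across scales. Let $k_n=\lceil\log n\rceil$ and $K_n=k_n-\lceil k_n^{1/4}\rceil$, and let $\omega_0,\omega_1,\ldots$ be independent uniform variables. For $1\le k<K_n$, run one trajectory of length $m_k=\lceil e^{k-\omega_k}\rceil$ on fresh samples, with output $(\bar\theta^{[k]},\sigma^{[k]})$. This again takes $o(n)$ queries. With $\psi(y)=(y\vee0)\wedge1$ and $x_1=0$, set
\begin{align}\label{eq:track}
x_{k+1}=x_k+k^{-2/3}\big\{\psi\big(k^{1/3}(Z_k-x_k)\big)-\delta\big\},\qquad Z_k=\frac{\varphi(\bar\theta^{[k]}-\bar\theta_n)}{\sigma^{[k]}} .
\end{align}
The critical value is $\kappa_n^\dagger=x_{K_n}+k_n^{-1/3}\omega_0$. For the finitely many $n$ with $K_n<1$, set $\kappa_n^\dagger=0$.

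\begin{thm}\label{thm:track}
Let $\RM_n^\dagger=\{\theta:\varphi(\bar\theta_n-\theta)\le\kappa_n^\dagger\sigma_n\}$. Under Assumptions~\ref{a:opt}, \ref{a:dom} and~\ref{a:smooth}, $\kappa_n^\dagger=O_p(1)$ and
\[
\frac1{\log N}\sum_{n=1}^N\frac{\PB(\theta^*\in\RM_n^\dagger)}n\to1-\delta .
\]
If Assumption~\ref{a:limit} also holds, then $\PB(\theta^*\in\RM_n^\dagger)\to1-\delta$.
\end{thm}

\begin{rem}
The proofs of Theorems~\ref{thm:main}--\ref{thm:track} use SGD only through $\sigma_n\ge1/n$ and either \eqref{eq:P} or \eqref{eq:S}. They apply to any restartable optimizer with these properties. In particular, Theorem~\ref{thm:main}(a) needs only a polynomial rate in probability, with an unknown exponent $\gamma\in(0,1]$.
\end{rem}

\subsection{Discussion of the exceptional sets}
We now show that the exceptional sets are not an artifact of our construction. In the location model \eqref{eq:loc}, call a \emph{method} any sequence of random closed sets $C_n$ computed from $\xi_1,\ldots,\xi_{2n}$ and independent randomization. Let $\mathcal P_\alpha$ consist of the laws on $[0,\infty)$ with $\PB(\xi>x)=x^{-\alpha}$ for all sufficiently large $x$.

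\begin{thm}\label{thm:lower}
Let $(C_n)$ be a method.
\begin{enumerate}[(a)]
\item Let $\alpha\in(1,2)$, $\eps\in(0,1/2)$ and $K>0$. Suppose that, for every law in $\mathcal P_\alpha$,
\[
\liminf_n\PB\big(C_n\subset[\theta^*-Kn^{1/\alpha-1},\theta^*+Kn^{1/\alpha-1}]\big)>1-\eps .
\]
Then there is a law satisfying Assumption~\ref{a:dom} for which $\PB(\theta^*\in C_n)\le2\eps$ on infinitely many intervals $[N,2N]$, and hence on a set of infinite $\mu$-measure.
\item Let $p\in(1,2)$ and $\gamma>1-1/p$. Suppose that $\PB(C_n\subset[\theta^*-n^{-\gamma},\theta^*+n^{-\gamma}])\to1$ for every bounded nondegenerate law. Then there are $a\in(0,1)$ and a law with $\EB|\xi|^p<\infty$ for which $\PB(\theta^*\in C_n)\to0$ along a union of infinitely many intervals $[N^a,N]$, and hence along a set of infinite $\nu$-measure.
\end{enumerate}
\end{thm}

All laws in $\mathcal P_\alpha$ give the same joint limit for $n^{-1/\alpha}(S_n,W_n)$ \citep{Logan}. The hypothesis of (a) therefore holds, for each $\eps$ and a suitable $K$, whenever the critical value is asymptotically at most $\kappa_+$. This includes $\widehat\RM_n$. Thus $(\log B_N)^2$ in Theorem~\ref{thm:main}(b), which may diverge arbitrarily slowly, cannot be replaced by a constant. For the same reason, the conservativeness in Theorem~\ref{thm:every} and the averaging in Theorem~\ref{thm:track} cannot be removed.

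All three of our regions satisfy the hypothesis of (b) for $\gamma\in(1-1/p,1/2)$. Hence the bound in Theorem~\ref{thm:main}(a) cannot be replaced by a constant either, and a moment condition cannot replace Assumption~\ref{a:dom} in Theorem~\ref{thm:every}.

\section{Conclusion}
We have shown that self-normalized inference for SGD does not require regular variation or any limit distribution. Calibration across scales preserves exact coverage when a limit exists, and otherwise loses validity only on sparse sets of sample sizes that cannot be avoided at this radius. Two questions remain.

\paragraph{Finite-sample performance.} We report no numerical experiments. Short trajectories are affected by the initial point, so Algorithm~\ref{alg} may be quite conservative at moderate $n$. A data-driven choice of the shortest length would be useful.

\paragraph{Several local minima.} Assumption~\ref{a:opt} allows some non-convex losses, but only one stationary point. With several minima, restarted trajectories may enter different basins, and the calibration would have to be localized.

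\begin{thebibliography}{99}
\bibitem[Andrews and Guggenberger(2009)]{AG} D. W. K. Andrews and P. Guggenberger. Hybrid and size-corrected subsampling methods. \emph{Econometrica}, 77:721--762, 2009.
\bibitem[Angelopoulos et al.(2024)]{ABB} A. N. Angelopoulos, R. F. Barber and S. Bates. Online conformal prediction with decaying step sizes. \emph{ICML}, 2024.
\bibitem[Bahadur and Savage(1956)]{BaS} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.
\bibitem[Bickel and Sakov(2008)]{BS} P. J. Bickel and A. Sakov. On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. \emph{Statist. Sinica}, 18:967--985, 2008.
\bibitem[Bingham et al.(1987)]{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[Blanchet et al.(2024)]{BMY} J. Blanchet, A. Mijatovi\'c and W. Yang. Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340, 2024.
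\bibitem[Blanchet et al.(2026a)]{BGY} J. Blanchet, P. Glynn and W. Yang. Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000, 2026.
\bibitem[Blanchet et al.(2026b)]{BGYseq} J. Blanchet, P. Glynn and W. Yang. Extending subsampling to sequential stopping. arXiv:2609.00717, 2026.
\bibitem[Devroye et al.(2016)]{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.
\bibitem[Gibbs and Cand\`es(2021)]{GC} I. Gibbs and E. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem[G\l owacki et al.(2026)]{GKS} B. G\l owacki, R. Kulik and P. Soulier. Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184, 2026.
\bibitem[Griffin(2002)]{Griffin} P. S. Griffin. Tightness of the Student $t$-statistic. \emph{Electron. Commun. Probab.}, 7:181--190, 2002.
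\bibitem[Hall and LePage(1996)]{HL} P. Hall and R. LePage. On bootstrap estimation of the distribution of the Studentized mean. \emph{Ann. Inst. Statist. Math.}, 48:403--421, 1996.
\bibitem[Hammouda et al.(2026)]{HMN} I. Hammouda, S. Minsker and M. Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799, 2026.
\bibitem[Li et al.(2026)]{Li} X. Li, Q. Lei, Z. Wei and W. B. Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750, 2026.
\bibitem[Logan et al.(1973)]{Logan} B. F. Logan, C. L. Mallows, S. O. Rice and L. A. Shepp. Limit distributions of self-normalized sums. \emph{Ann. Probab.}, 1:788--809, 1973.
\bibitem[Polyak and Juditsky(1992)]{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\bibitem[Robbins and Siegmund(1971)]{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257, 1971.
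\bibitem[Romano and Wolf(1999)]{RW} J. P. Romano and M. Wolf. Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika}, 50:55--69, 1999.
\bibitem[Wang et al.(2021)]{Wang} H. Wang, M. G\"urb\"uzbalaban, L. Zhu, U. \c Sim\c sekli and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. \emph{NeurIPS}, 2021.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:setup}}
\subsection{Proof of Theorem~\ref{thm:approx}}
All constants in this proof, including those implicit in $O_p$, are independent of $n$ and depend only on the quantities listed in Theorem~\ref{thm:main}.

\paragraph{Scales.} Put $u_0=U(1)\in(0,1]$. The function $U(x)/x^2$ is continuous and nonincreasing, with limit zero. Hence $a_1=1$, the sequence $a_n$ is nondecreasing, and $u_0a_n^2\le nU(a_n)\le a_n^2$. Under Assumption~\ref{a:dom}, for $m\le n$ we get $u_0a_n^2\le C_0(a_n/a_m)^{2-\beta}(n/m)a_m^2$. Thus
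\begin{align}\label{eq:an}
a_n/a_m\lesssim(n/m)^{1/\beta}.
\end{align}

We treat both parts together by considering any sequence $b=b_n\ge1$ such that
\begin{align}\label{eq:adm}
b\lesssim n^{1/\beta},\qquad nU(\lambda b)\lesssim\lambda^{2-\beta}b^2\quad(\lambda\ge1).
\end{align}
Under Assumption~\ref{a:dom}, this holds for $b=a_n$. Under Assumption~\ref{a:mom}, it holds for $b=n^{1/p}$ and $\beta=p$, since $U(x)\le x^{2-p}\EB R^p$. From \eqref{eq:adm} we obtain, for $\lambda\ge1$,
\begin{align}\label{eq:tails}
n\lesssim b^2,\qquad n\PB(R>\lambda b)+\PB(W_n>\lambda b)\lesssim\lambda^{-\beta},\qquad n\EB[R\1(R>\lambda b)]\lesssim b .
\end{align}
The first bound uses $U(b)\ge u_0$. The second is Markov's inequality, with $\EB(W_n\wedge x)^2\le nU(x)$. The third follows by integrating the tail.

\paragraph{Truncation.} Fix $\lambda\ge1$, put $Y_k=X_k\1(R_k\le\lambda b)$, and define $z_0=\theta_0-\theta^*$ and
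\begin{align}\label{eq:z}
z_k=z_{k-1}-\eta_k(D_k+Y_k),\qquad D_k=g(\theta^*+z_{k-1},\xi_k)-X_k .
\end{align}
On $\Omega_\lambda=\{\max_{k\le n}R_k\le\lambda b\}$, we have $Y_k=X_k$ and $z_k=\theta_k-\theta^*$ for $k\le n$. By \eqref{eq:adm} and \eqref{eq:tails},
\[
\PB(\Omega_\lambda^c)\lesssim1/\lambda,\qquad\EB\|Y_1\|^2\lesssim\lambda b^2/n,\qquad\|\EB Y_1\|\lesssim b/n .
\]
In particular $\EB\|\sum_{k\le n}Y_k\|^2\lesssim\lambda b^2$, so $S_n=O_p(b)$. Lemma~\ref{l:mom} with $s=2$ gives
\begin{align}\label{eq:l2}
\EB\|z_k\|^2\lesssim\lambda(k+1)^{-\rho}b^2/n\quad(0\le k\le n),\qquad\sum_{k\le n}\EB\|D_k\|^2\lesssim\lambda b^2n^{-\rho}.
\end{align}
On $\Omega_\lambda$, the triangle inequality gives $|V_n-W_n|^2\le\sum_{k\le n}\|D_k\|^2$. Taking $\lambda=n^{\rho/4}$ yields
\begin{align}\label{eq:VW}
\PB(|V_n-W_n|>n^{-\rho/4}b)\lesssim n^{-\rho/4}.
\end{align}

\paragraph{Linearization.} Suppose \eqref{eq:taylor} holds. Letting $\theta\to\theta^*$ in Assumption~\ref{a:opt} shows that $\langle Hx,x\rangle\ge c_\ell\|x\|^2$, so $\|H^{-1}\|\le1/c_\ell$. Write $D_k=Hz_{k-1}+\zeta_k+N_k$, where $\zeta_k=D_k-\nabla\ell(\theta^*+z_{k-1})$ is a martingale difference and $\|N_k\|\le C_H\|z_{k-1}\|^q$. Dividing \eqref{eq:z} by $\eta_k$ and summing by parts gives
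\[
H\sum_{k=1}^nz_{k-1}+\sum_{k=1}^nY_k=\frac{z_0}{\eta_1}-\frac{z_n}{\eta_n}+\sum_{k=1}^{n-1}\Big(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Big)z_k-\sum_{k=1}^n\zeta_k-\sum_{k=1}^nN_k .
\]
For the rest of this step, $\lambda$ is fixed and constants may depend on it. By \eqref{eq:l2}, the first three terms on the right have expected norm $\lesssim bn^{-(1-\rho)/2}$, as does $z_n-z_0$. The martingale term has expected norm $\lesssim bn^{-\rho/2}$.

For the last term, note that $\|Y_1\|\le\lambda(R_1\wedge b)$ and $\EB(R\wedge b)^s\ge u_0$. Lemma~\ref{l:mom} and Jensen's inequality give
\[
\EB\|z_k\|^q\lesssim\{\eta_k^{s-1}\EB(R\wedge b)^s\}^{q/s}+(b/n)^q,\qquad k\ge1 .
\]
Since $\rho q(1-1/s)<1$, it follows that $\sum_k\EB\|N_k\|\lesssim C_H\{1+b\tau_n(b)+b(b/n)^{q-1}\}$. As $\lambda$ is arbitrary, we conclude that, for some $\gamma_0>0$,
\begin{align}\label{eq:lin}
\|n(\bar\theta_n-\theta^*)+H^{-1}S_n\|=O_p\big(b\{n^{-\gamma_0}+C_H\tau_n(b)\}\big).
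\end{align}

\paragraph{Part (a).} Lemma~\ref{l:mom} with $Y_k=X_k$ and $s=p$ gives $\EB\|\theta_k-\theta^*\|^p\lesssim\eta_k^{p-1}$. Hence $\EB\|\bar\theta_n-\theta^*\|\lesssim n^{-\rho(1-1/p)}$ and $\EB V_n^p\le\sum_k\EB\|g(\theta_{k-1},\xi_k)\|^p\lesssim n$. This proves the first claim. For the second, take $b=n^{1/p}$ and $q=s=2$ in \eqref{eq:lin}, so that $\tau_n(b)\lesssim n^{1/p-\rho}\le1$.

\paragraph{Part (b).} Take $b=a_n$. Equations \eqref{eq:an}, \eqref{eq:tails}, \eqref{eq:VW} and \eqref{eq:lin} give every claim except the lower tail of $\sigma_n$. For $1\le t\le a_n$, let $G_k=(1\wedge tR_k/a_n)^2$. Assumption~\ref{a:dom} gives
\[
n\EB G_1=nt^2U(a_n/t)/a_n^2\ge u_0t^\beta/C_0 .
\]
Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\PB(W_n\le a_n/t)\le\PB\Big(\sum_{k\le n}G_k\le1\Big)\le\exp\Big(1-\frac{u_0t^\beta}{2C_0}\Big)\lesssim\frac1t .
\]
The event $\{\sigma_n<w_n/\lambda\}$ is empty if $\lambda\ge a_n$. Otherwise $\lambda\lesssim n$, so $\lambda'=\lambda\wedge n^{\rho/4}\gtrsim\lambda^{\rho/4}$. By \eqref{eq:VW},
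\[
\PB(\sigma_n<w_n/\lambda)\le\PB(W_n\le2a_n/\lambda')+O(n^{-\rho/4})\lesssim1/\lambda',
\]
where the last bound is trivial if $\lambda'<2$. Thus \eqref{eq:S} holds with $\gamma=(\rho/4)\wedge(1-1/\beta)$.\qed

\subsection{Proof of Proposition~\ref{prop:fail}}
Choose $\lambda$ with $8/\lambda<\delta\wedge\eps$, and then $\alpha\in(1,3/2]$ with $\lambda^{-2}/(\alpha-1)>\lambda^2+4$. Let $\PB(Z>x)=x^{-\alpha}$ for $x\ge1$, and put $y_i=\exp(r^{-i})$. Set $\xi=Z$ if $Z^\alpha\in[y_i,y_{i+1})$ for an odd $i\ge1$. Otherwise set $\xi=\pm Z$ with an independent fair sign. Then \eqref{eq:onesided} holds with $\beta=\alpha$, and $a_m\asymp b:=m^{1/\alpha}$.

Say that $m\to\infty$ is deep in stretch $i=i(m)$ if $m/y_i\to\infty$ and $m/y_{i+1}\to0$. Since $\EB[Z\1(Z>x)]=\alpha x^{1-\alpha}/(\alpha-1)$, along such a sequence
\[
A_m:=\frac mb\EB[\xi\1(Z>\lambda b)]\to
\begin{cases}\alpha\lambda^{1-\alpha}/(\alpha-1),&i\text{ odd},\\0,&i\text{ even}.\end{cases}
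\]
Also $m\EB[Z^2\1(Z\le\lambda b)]\le3\lambda b^2$. Apply Markov's and Chebyshev's inequalities to the truncated variables. For large $m$, with probability at least $1-8/\lambda$,
\[
\frac b\lambda\le\max_{k\le m}Z_k\le\lambda b,\qquad\sum_{k\le m}Z_k^2\le\lambda^2b^2,\qquad|S_m-A_mb|\le\lambda b .
\]
Moreover, $|W_m-(\sum_kZ_k^2)^{1/2}|\le|\theta^*|\sqrt m=o(b)$. By Theorem~\ref{thm:approx}(b), with probability at least $1-8/\lambda-o(1)$,
\[
T_m\le\lambda^2+1\quad(i\text{ even}),\qquad T_m\ge\frac{\lambda^{-2}}{\alpha-1}-2>\lambda^2+2\quad(i\text{ odd}).
\]

Now let $n\to\infty$ in $\mathcal N=\bigcup_{i\text{ odd}}[iy_i,y_{i+1}/i]$. Then $n$ is deep in stretch $i$, and $t_n$ is deep in stretch $i-1$, because $y_i^r=y_{i-1}$. By the law of large numbers, a fraction at least $1-8/\lambda-o_p(1)$ of the auxiliary statistics centered at $\theta^*$ are at most $\lambda^2+1$. By \eqref{eq:S} and Markov's inequality, recentering at $\bar\theta_n$ changes only a fraction $o_p(1)$ of them by more than $1$. The critical value is therefore at most $\lambda^2+2$ with probability tending to one, and the coverage is at most $8/\lambda+o(1)$. Summing the logarithmic lengths $r^{-i-1}-r^{-i}-2\log i$ over odd $i$ shows that $\mathcal N$ has lower logarithmic density $r/(1+r)$.\qed

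\section{Proofs for Section~\ref{sec:inf}}
\subsection{Proof of Theorem~\ref{thm:main}}
It suffices to bound $\EM_{2\eps}$ for $0<\eps<\delta\wedge(1-\delta)$. Put
\[
\kappa_m^\pm=Q_{1-\delta\pm\eps}(T_m),\qquad v_m^\pm=Q_{1-\delta\pm\eps}(\Delta_m).
\]
The next two lemmas allow $L\in\{1,B_n\}$. We take $n$ large enough that $J>B_n$, so that $L\le M_j\le2n/B_n^3$.

\begin{lem}\label{l:quant}
With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item For all $j$, $v_{M_j}^--\Delta_n\le\widehat v_{n,j}\le v_{M_j}^++\Delta_n$.
\item Under \eqref{eq:P}, every $j$ with $M_j\le n^{\gamma/2}$ satisfies $\Delta_n\le1/M_j$ and $\widehat\kappa_{n,j}\ge\kappa_{M_j}^--1/(2h_n)$.
\item Under \eqref{eq:S}, for all $j$, $\kappa_{M_j}^--1/(2h_n)\le\widehat\kappa_{n,j}\le\kappa_{M_j}^++1/(2h_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
For a trajectory of length $m$, the events $\{T_m<\kappa_m^-\}$ and $\{\Delta_m<v_m^-\}$ have probability at most $1-\delta-\eps$. The events $\{T_m\le\kappa_m^+\}$ and $\{\Delta_m\le v_m^+\}$ have probability at least $1-\delta+\eps$. Under \eqref{eq:S}, consider also $\{\sigma_m<w_m/K\}$, with $K$ so large that this event has probability at most $\eps/4$ for all $m$.

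Condition on the lengths and apply Hoeffding's inequality. With probability at least $1-10\sum_{j\ge B_n}e^{-j\eps^2/8}$, the empirical frequencies of these events are within $\eps/4$ of their probabilities in every group $j$. We work on this event.

Replacing $\theta^*$ by $\bar\theta_n$ changes each numerator by at most $\Delta_n$, which gives (a). Under \eqref{eq:P}, $n^{\gamma/2}\Delta_n\le1/(2h_n)$ with probability tending to one. Since $\sigma^{(j,i)}\ge1/M_j$, this gives (b). Under \eqref{eq:S}, all but a fraction $\eps/2$ of each group satisfy
\[
\frac{\Delta_n}{\sigma^{(j,i)}}\le\frac{K\Delta_n}{w_{M_j}}\lesssim B_n^{-3\gamma}\frac{\Delta_n}{w_n}.
\]
The right side does not depend on $j$ and is $o_p(1/h_n)$. The remaining trajectories alter any frequency by at most $\eps/2$, which is less than the margin $3\eps/4$. This gives (c).
\end{proof}

\begin{lem}\label{l:hit}
For any set of integers $A\subset[9L,n/B_n^3]$, we have $\PB(\text{no }M_j\in A)\le\exp(-B_n\mu(A)/3)$.
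\end{lem}

\begin{proof}
Since $J\ge(n/L)^{1/3}/2$, the image of $[B_n,J]$ under $u\mapsto t=n/u^3$ contains $(m-1,m]$ for each $m\in A$. Also $|du/dt|=u/(3t)\ge B_n/(3t)$. Hence
\[
\sum_j\PB(M_j\in A)=\int_{B_n}^J\1(\lceil n/u^3\rceil\in A)\,du\ge\frac{B_n}3\sum_{m\in A}\int_{m-1}^m\frac{dt}t\ge\frac{B_n}3\mu(A).
\]
The claim follows from the independence of the $M_j$.
\end{proof}

\begin{lem}\label{l:count}
Color the integers in $[N_0,N]$, $N_0\ge3$, with $k$ colors. Given $\chi(n)\le n$, let $A(n)$ be the set of $m\in[N_0,\chi(n)]$ with the same color as $n$. Call $n$ \emph{new} if $\mu(A(n))<1$.
\begin{enumerate}[(a)]
\item If $\chi(n)=n/D$ with $D\ge1$, the new integers have $\mu$-measure at most $k(2+\log D)$.
\item If $\chi(n)=n^a$ with $a\in(0,1)$, they have $\nu$-measure at most $k(2+\log(1/a))$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n$ be the largest new integer of a given color. All new integers of that color lie in $A(n)\cup(\chi(n),n]$, and $\nu(A(n))\le\mu(A(n))<1$. By comparison with an integral, $(\chi(n),n]\cap[3,N]$ has $\mu$-measure at most $1+\log D$ in (a), and $\nu$-measure at most $1+\log(1/a)$ in (b). Sum over the colors.
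\end{proof}

We now prove the theorem, with $L=B_n$. Note that always $\widehat r_n\ge(\widehat\kappa_n\wedge h_n)\sigma_n$. Below, $n_0$ is a sufficiently large constant with the same dependence as $C$. In particular, it does not depend on $N$. The integers up to $n_0\vee9B_N$ have $\mu$-measure, and hence $\nu$-measure, $O(h_N)$, so we discard them.

\paragraph{Part (b).} By \eqref{eq:S}, $(T_m)$ is tight, so $\kappa_m^\pm\le K$ for some $K$ and all $m$. Color $m\in[9B_N,N]$ by $\lfloor2h_N\kappa_m^-\rfloor$, and take $\chi(n)=n/B_N^3$. By Lemma~\ref{l:count}(a), the new integers have $\mu$-measure at most $(2Kh_N+1)(2+3h_N)\lesssim h_N^2$.

Let $n\ge n_0$ be an integer in this range that is not new. Since $B_n\le B_N$, we have $A(n)\subset[9B_n,n/B_n^3]$. By Lemmas~\ref{l:quant}(c) and~\ref{l:hit}, with probability at least $1-\eps$ there is a $j$ with $M_j\in A(n)$ and
\begin{align}\label{eq:key}
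\widehat\kappa_n\ge\kappa_{M_j}^-+\frac1{2h_n}\ge\kappa_n^--\frac1{2h_N}+\frac1{2h_n}\ge\kappa_n^- .
\end{align}
As $h_n\ge K$ for $n\ge n_0$, this implies $\widehat r_n\ge\kappa_n^-\sigma_n$. The coverage is therefore at least $\PB(T_n\le\kappa_n^-)-\eps\ge1-\delta-2\eps$, and $n\notin\EM_{2\eps}$.

For the radius, tightness gives $\bar\kappa<\infty$. Given $x>\bar\kappa$, choose $\eps$ so small that $\kappa_m^+\le x$ for all large $m$. Since $M_j\ge B_n\to\infty$, Lemma~\ref{l:quant}(c) gives $\widehat\kappa_n\le x+3/(2h_n)\le h_n$ with probability tending to one.

\paragraph{Part (c).} The portmanteau theorem gives $\bar\kappa\le\kappa_+$. Given $x<\kappa_-$, it also gives $\limsup_m\PB(T_m\le x)\le F(x)<1-\delta$. Hence $\kappa_m^->x$ for small $\eps$ and large $m$. By part (b) and Lemma~\ref{l:quant}(c), $\kappa_--o_p(1)\le\widehat\kappa_n\le\kappa_++o_p(1)$. All limit points of the coverage thus lie in $[F(\kappa_--),F(\kappa_+)]$. By the continuity in Assumption~\ref{a:limit}, both endpoints equal $1-\delta$.

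\paragraph{Part (a).} Use \eqref{eq:P} with $\gamma=\rho(1-1/p)$. The numbers $e_m=\log(v_m^-+1/m)/\log m$, $m\ge3$, are bounded. Consider two colorings of $[9B_N,N]$:
\[
m\mapsto\big\lfloor2h_N\{\kappa_m^-\wedge(h_N+1)\}\big\rfloor,\qquad m\mapsto\lfloor h_Ne_m\rfloor .
\]
They use $O(h_N^2)$ and $O(h_N)$ colors. Take $\chi(n)=n^{\gamma/2}$, which is at most $n/B_n^3$ for $n\ge n_0$. By Lemma~\ref{l:count}(b), the integers that are new for either coloring have $\nu$-measure $O(h_N^2)$.

Let $n\ge n_0$ be new for neither. By Lemma~\ref{l:hit}, with probability at least $1-\eps$ both sets $A(n)$ contain a sampled length and the conclusions of Lemma~\ref{l:quant}(a,b) hold. Arguing as in \eqref{eq:key}, the first coloring gives
\[
\widehat\kappa_n\ge\kappa_n^-\wedge(h_N+1).
\]
For a length $M_j$ in the second set, $\widehat v_{n,j}+2/M_j\ge v_{M_j}^-+1/M_j$. Hence $\widehat e_n\ge e_{M_j}+1/h_n\ge e_n$, and so $n^{\widehat e_n}\ge v_n^-$.

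There are two deterministic cases. If $\kappa_n^-\le h_n$, then $\widehat r_n\ge\kappa_n^-\sigma_n$ on this event. If $\kappa_n^->h_n$, then $\widehat\kappa_n>h_n$, so $\widehat r_n\ge n^{\widehat e_n}\ge v_n^-$. In both cases the coverage is at least $1-\delta-2\eps$.

Finally, let $\gamma$ be either exponent in Theorem~\ref{thm:approx}(a). Then $v_m^+\lesssim m^{-\gamma}$. By Lemma~\ref{l:quant}(a), with probability tending to one, $\widehat v_{n,j}+2/M_j\le\Xi_nM_j^{-\gamma}$ for all $j$, where $1\le\Xi_n=O_p(1)$. Since $\log M_j\ge h_n$, we get $\widehat e_n\le-\gamma+(1+\log\Xi_n)/h_n$. Also $h_n\sigma_n=O_p(n^{-\gamma}\log n)$. Therefore $\widehat r_n\le n^{-\gamma+o_p(1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:every}}
Tightness and Lemma~\ref{l:quant}(c) give $\kappa_n^\sharp=O_p(1)$. Fix a small $\eps>0$, and choose $m_0\ge9$ with $\kappa_{m_0}^-\ge\sup_{m\ge9}\kappa_m^--1/2$. By Lemma~\ref{l:hit}, the length $m_0$ is sampled with probability tending to one. Lemma~\ref{l:quant}(c) and $h_n>1$ then give $\kappa_n^\sharp\ge\kappa_{m_0}^-+1/2\ge\kappa_n^-$. The coverage is at least $1-\delta-\eps-o(1)$, and $\eps$ is arbitrary.\qed

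\subsection{Proof of Theorem~\ref{thm:track}}
Extend the auxiliary trajectories to all $k\ge1$. Let $(y_k)$ solve \eqref{eq:track}, from $y_1=0$, with $Z_k$ replaced by $Z_k^*=\varphi(\bar\theta^{[k]}-\theta^*)/\sigma^{[k]}$. Then $y_k$ is independent of $Z_k^*$ and of the main trajectory. Define the drift
\[
d_k(y)=\EB\psi\big(k^{1/3}(Z_k^*-y)\big)-\delta .
\]
If $f$ is the squared distance to an interval, then $f'$ is $2$-Lipschitz, so
\begin{align}\label{eq:drift}
\EB[f(y_{k+1})\mid y_1,\ldots,y_k]\le f(y_k)+k^{-2/3}f'(y_k)d_k(y_k)+k^{-4/3}.
\end{align}

\paragraph{Average error of the ideal recursion.} Choose $K>0$ with $\PB(T_m>K)\le\delta$ for all $m$. Then $d_k\le0$ above $K$ and $d_k>0$ below $-1$. Applying \eqref{eq:drift} with the interval $[-1,K]$ gives $\sup_k\EB y_k^2<\infty$. Summation by parts now yields
\[
\sum_{k\le l}\EB d_k(y_k)=\sum_{k\le l}k^{2/3}(\EB y_{k+1}-\EB y_k)=O(l^{2/3}).
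\]
Let $\pi_k(m)=\EB\psi(k^{1/3}(T_m-y_k))\in[0,1]$. By the distribution of $m_k$,
\[
\delta+\EB d_k(y_k)=\int_{e^{k-1}}^{e^k}\pi_k(\lceil t\rceil)\frac{dt}t=\sum_{n:\,k_n=k}\frac{\pi_k(n)}n+O(e^{-k}).
\]
An incomplete final block contributes $O(1)$. Consequently,
\begin{align}\label{eq:avg}
\sum_{n=2}^N\frac{\pi_{k_n}(n)}n=\delta\log N+O\big((\log N)^{2/3}\big).
\end{align}

\paragraph{Recentering and delay.} The update in \eqref{eq:track} is $1$-Lipschitz in each of $x_k$ and $Z_k$. By \eqref{eq:S} and a union bound, $\max_{k<K_n}w_{m_k}/\sigma^{[k]}=O_p(k_n^{1/\gamma})$. Also $m_k/n\le\exp(1-k_n^{1/4})$ for $k<K_n$. Using \eqref{eq:S} again,
\[
|x_{K_n}-y_{K_n}|\le\sum_{k<K_n}\frac{\Delta_n}{\sigma^{[k]}}=O_p\big(k_n^{1+1/\gamma}e^{-\gamma k_n^{1/4}}\big).
\]
Moreover, $|y_{k_n}-y_{K_n}|\lesssim k_n^{1/4-2/3}$. Hence $k_n^{1/3}(x_{K_n}-y_{k_n})=o_p(1)$, and in particular $\kappa_n^\dagger=O_p(1)$. Integrating out $\omega_0$, and using that $\psi$ is bounded and Lipschitz,
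\[
\PB(\theta^*\notin\RM_n^\dagger)=\EB\psi\big(k_n^{1/3}(T_n-x_{K_n})\big)=\pi_{k_n}(n)+o(1).
\]
Together with \eqref{eq:avg}, this proves the first assertion.

\paragraph{The convergent case.} Under Assumption~\ref{a:limit}, $Z_k^*$ converges in distribution to $F$. Fix $\eps>0$. There is $c_1>0$ such that, for large $k$, $d_k\le-c_1$ above $\kappa_++\eps$ and $d_k\ge c_1$ below $\kappa_--\eps$. Let $f$ be the squared distance to $[\kappa_--\eps,\kappa_++\eps]$. Then $f'd_k\le-2c_1\sqrt f$. By \eqref{eq:drift} and the almost-supermartingale theorem of \citet{RS}, $f(y_k)$ converges and $\sum_kk^{-2/3}\sqrt{f(y_k)}<\infty$ almost surely. Thus $f(y_k)\to0$. As $\eps$ is arbitrary, $\kappa_--o_p(1)\le\kappa_n^\dagger\le\kappa_++o_p(1)$, and we conclude as in Theorem~\ref{thm:main}(c).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a).} Let $\PB(Z>x)=x^{-\alpha}$ for $x\ge1$, and put $\lambda=8K/\eps$. For integers $N_i\ge4N_{i-1}$, with $N_0=1$, set $x_i=(4N_i/\eps)^{1/\alpha}$ and
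\[
\xi^{(i)}=Z\Big(1+\lambda\sum_{1\le l\le i}\1(x_l<Z\le2x_l)\Big),\qquad i=0,1,\ldots,\infty .
\]
For finite $i$, the law of $\xi^{(i)}$ belongs to $\mathcal P_\alpha$. Choose $N_i$ inductively so that, under the law of $\xi^{(i-1)}$, the inclusion in the hypothesis has probability at least $1-\eps$ for all $n\ge N_i$. The intervals $(x_l,2x_l]$ are disjoint, so $Z\le\xi^{(\infty)}\le(1+\lambda)Z$. Hence the model with $\xi=\xi^{(\infty)}$ satisfies \eqref{eq:onesided} with $\beta=\alpha$.

For $n\in[N_i,2N_i]$, coupled samples of size $2n$ from $\xi^{(\infty)}$ and $\xi^{(i-1)}$ differ with probability at most $4N_ix_i^{-\alpha}=\eps$. On the other hand,
\[
\EB\xi^{(\infty)}-\EB\xi^{(i-1)}\ge\frac\lambda2x_i^{1-\alpha}>\frac{\lambda\eps}8N_i^{1/\alpha-1}\ge Kn^{1/\alpha-1}.
\]
If the samples agree and the inclusion holds, then $C_n$ misses $\EB\xi^{(\infty)}$. The coverage is therefore at most $2\eps$. Each interval $[N_i,2N_i]$ has $\mu$-measure at least $\log2$.

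\paragraph{Part (b).} Choose $a\in(0,1)$ with $a\gamma>1-1/p$. Let $\xi^{(0)}$ be a fair Bernoulli variable, and let $A_l$ be disjoint events, independent of it, with $\PB(A_l)=2^{-l}/N_l$. Set
\[
\xi^{(i)}=\xi^{(0)}+\sum_{1\le l\le i}N_l^{1/p}\1_{A_l}.
\]
Then $\xi^{(i)}$ is bounded for finite $i$, and $\EB|\xi^{(\infty)}-\xi^{(0)}|^p=1$. Choose $N_i$ inductively so large that $N_i^a>N_{i-1}$, that $2^{-i}N_i^{1/p-1}>N_i^{-a\gamma}$, and that under $\xi^{(i-1)}$ the inclusion in the hypothesis has probability at least $1-2^{-i}$ for all $n\ge N_i^a$.

For $n\in[N_i^a,N_i]$, the means of $\xi^{(\infty)}$ and $\xi^{(i-1)}$ differ by more than $n^{-\gamma}$. The coupled samples differ with probability at most $2N_i\sum_{l\ge i}\PB(A_l)\le4\cdot2^{-i}$. The coverage is therefore at most $5\cdot2^{-i}$. Finally, $\nu([N_i^a,N_i])\to\log(1/a)>0$.\qed

\section{Auxiliary lemmas}
The first lemma adapts the moment argument of \citet{Wang} and \citet{GKS} to biased noise.

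\begin{lem}\label{l:mom}
Suppose Assumption~\ref{a:opt} holds. Let $s\in(1,2]$, and let $z_k$ follow \eqref{eq:z} with any $Y_k=Y(\xi_k)$ having a finite $s$th moment. Then, with a constant that does not depend on $Y$,
\[
\EB\|z_k\|^s\lesssim f_k:=\eta_k^{s-1}(1+\EB\|Y_1\|^s)+\|\EB Y_1\|^s,\qquad k\ge1 .
\]
\end{lem}

\begin{proof}
The gradient of $\|x\|^s$ is $(s-1)$-H\"older continuous. Hence
\[
\|x+y\|^s\le\|x\|^s+s\|x\|^{s-2}\langle x,y\rangle+C\|y\|^s,
\]
where the middle term is zero at $x=0$. With $u_k=\EB\|z_k\|^s$, Assumption~\ref{a:opt} gives
\[
u_k\le(1-c_\ell\eta_k)u_{k-1}+s\eta_k\|\EB Y_1\|\,\EB\|z_{k-1}\|^{s-1}+C\eta_k^s(u_{k-1}+\EB\|Y_1\|^s).
\]
By Young's inequality, the second term is at most $\eta_k(c_\ell u_{k-1}/2+C\|\EB Y_1\|^s)$. Since $s>1$ and $0<\rho<1$, there is $k_0$ such that, for $k>k_0$, we have $c_\ell\eta_k\le1$ and
\[
u_k\le(1-c_\ell\eta_k/4)u_{k-1}+C\eta_kf_k,\qquad f_{k-1}\le(1+c_\ell\eta_k/8)f_k .
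\]
For $k\le k_0$, the recursion gives $u_k\lesssim1+\EB\|Y_1\|^s\lesssim f_k$. Induction yields $u_k\le C'f_k$ for a sufficiently large $C'\ge8C/c_\ell$.
\end{proof}

The second lemma is close to the tightness criterion of \citet{Griffin}. We give a direct proof.

\begin{lem}\label{l:nec}
Let $d=1$, and let $X$ be bounded above or below. If $S_n/(1\vee W_n)$ is tight, then Assumption~\ref{a:dom} holds.
\end{lem}

\begin{proof}
For large $x$, let $n=\lfloor x^2/(16U(x))\rfloor\ge x^2/(32U(x))$. With probability at least $13/16$, we have $\max_{k\le n}R_k\le x$ and $W_n\le x$, and the centered sum of the $X_k\1(R_k\le x)$ is at most $x$ in absolute value. Since $\EB X=0$ and $X$ has constant sign on $\{R>x\}$, on this event
\[
\frac{|S_n|}{1\vee W_n}\ge\frac{x\,\EB(R-x)^+}{32\,U(x)}-1 .
\]
Tightness therefore gives a constant $K$ with $x\,\EB(R-x)^+\le KU(x)$ for all $x\ge1$. Let
\[
I(x)=\int_x^\infty\frac{U(t)}{t^2}\,dt=\frac{U(x)}x+2\EB(R-x)^+ .
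\]
With $a=1/(1+2K)$, we have $aI(x)\le U(x)/x=-xI'(x)$. Hence $I(\lambda x)\le\lambda^{-a}I(x)$, and $U(\lambda x)\le\lambda xI(\lambda x)\le a^{-1}\lambda^{1-a}U(x)$. This is Assumption~\ref{a:dom} with $\beta=1+a$.
\end{proof}

\end{document}
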